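\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{Do Delete Requests Help Distributed Join-the-Idle-Queue?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed Join-the-Idle-Queue (JIQ), an idle server that receives a randomly routed task can send a delete request to withdraw its name from a scheduler's list. We determine what these requests do to the expected waiting time, for Poisson arrivals and identical exponential servers. For first-come first-served (FCFS) lists, we show that the system without delete requests has a unique mean-field equilibrium, and we find it in closed form. Comparing mean-field equilibria, we prove that delete requests can shorten the expected waiting time by a factor of up to $\pi$ and can lengthen it by a factor of up to $4/3$. Both constants are sharp. For FCFS lists, there is a single load below which the requests help and above which they hurt. We also find the heavy-traffic limit of the expected waiting time in the finite system, with no mean-field assumption. It shows that delete requests hurt at all sufficiently high loads whenever there are at least two servers and two schedulers.
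\end{abstract}

\section{INTRODUCTION}

\subsection{Motivation}

A large cloud service spreads its incoming tasks over many schedulers, none of which can afford to track every server. Distributed Join-the-Idle-Queue (JIQ) \cite{Lu} was designed for this setting. A server that runs out of work leaves its name in the list, or I-queue, of one scheduler. A scheduler sends each task to a listed server if it has one, and to a random server otherwise.

A randomly routed task may land on a listed server, whose entry then becomes stale. In the model of Mitzenmacher \cite{Mit}, the stale entry stays. He computed the equilibrium of that model numerically, and left open both its uniqueness and a convenient expression for it. Wang, Feng and Cheng \cite{WFC} instead let the server withdraw its entry with a \emph{delete request}, which led them to a semi-closed form. They concluded from simulations that the change hardly affects delay.

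This suggests a question about the mechanism itself: \emph{how much can a delete request gain, and can it lose?} The request costs a message and makes the lists exact, so one might expect it always to help. At high load, however, a server that was idle a moment ago holds only a few tasks, while a random server holds many. Deleting its entry discards useful information. We determine how these two effects balance.

\subsection{Contributions}

We consider Poisson arrivals and identical exponential servers, with load $\lambda<1$ and $r$ servers per scheduler. We call the two algorithms JIQ-Delete and JIQ-Keep.

Our first contribution is an exact solution of the mean-field model of JIQ-Keep with first-come first-served (FCFS) I-queues. Its equilibrium is unique and is given by one quadratic equation. This settles the two points left open in \cite[Sec.~III-B]{Mit}. We also show that FCFS has the largest equilibrium waiting time among all rules that select an entry by its position in the I-queue.

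Our second contribution answers the question at the level of mean-field equilibria. For every $\lambda$, $r$ and selection rule, the expected waiting times $W_K$ of JIQ-Keep and $W_D$ of JIQ-Delete satisfy
\[
\frac34<\frac{W_K}{W_D}<\pi ,
\]
and neither constant can be improved. Under FCFS, the ratio decreases strictly with the load and crosses $1$ exactly once. For large $r$, the crossing occurs when there is, on average, about half an idle server per scheduler.

Our third contribution concerns the finite system and uses no independence assumption. We find the exact heavy-traffic limit of the expected waiting time when a server deletes its entry once its queue reaches a threshold $h$. The cases $h=1$ and $h=\infty$ are JIQ-Delete and JIQ-Keep. With at least two servers and two schedulers, the limit decreases strictly in $h$. The convergence is uniform in the system size when $r$ stays in a compact subset of $(0,\infty)$.

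\subsection{Related Work}

Lu et al.\ \cite{Lu} modeled each I-queue as an M/M/1 queue and assumed that every listed server is idle. For exponential servers, this gives the approximate waiting time
\begin{equation}\label{eq:W0}
W_0=\frac{\lambda}{(1-\lambda)(1+r)} .
\end{equation}
Our bounds give the exact worst-case error of this approximation in both mean-field models.

The closest works are \cite{Mit} and \cite{WFC}. Mitzenmacher derived the differential equations of JIQ-Keep and showed that, in equilibrium, I-queue lengths and positions are geometric. He also observed numerically that last-come first-served (LCFS) I-queues outperform FCFS ones, and that listing a server before it becomes idle helps at high load. From \cite{WFC} we take the equilibrium of JIQ-Delete, restated in \eqref{eq:WFC}. Deletion is also part of the algorithms that Stolyar \cite{Sto} and van der Boor et al.\ \cite{Boor} analyzed for a fixed number of schedulers.

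Outdated information is known to be useful elsewhere. The Persistent-Idle policy \cite{PI} keeps sending tasks to the last server that reported being idle. Accurate queue lengths can also make several schedulers herd onto the same server \cite{Goren}. Herding does not explain our results, because a server is listed with at most one scheduler.

For one scheduler, Zhou et al.\ \cite{Zhou} showed that JIQ is not delay optimal in heavy traffic. With many servers and fixed spare capacity, its waiting time is twice that of a central queue, as predicted in \cite{GW} and proved in \cite{You}. Our heavy-traffic proof follows the drift method of Eryilmaz and Srikant \cite{ES}. As in \cite{ES,You}, it turns on a mixed moment of queue length and idleness. One step is a discrete analogue, uniform in the dimension, of the boundary property of Reiman and Williams \cite{RW}. Our comparison of selection rules is in the spirit of Kingman \cite{King}.

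\subsection{Organization of the Paper}

Section~\ref{sec:model} defines the algorithms and summarizes the results. Section~\ref{sec:mf} solves and compares the mean-field models, and Section~\ref{sec:ht} treats finite systems. Section~\ref{sec:num} gives numerical values, and Section~\ref{sec:con} closes the paper. The longer proofs are in the Appendix.

\section{System Model and Main Results}\label{sec:model}

\subsection{Distributed JIQ With and Without Delete Requests}

There are $N$ servers and $M$ schedulers, and $r=N/M$.

\begin{itemize}
\item \emph{Task arrivals}: Each scheduler receives an independent Poisson stream of rate $\lambda r$, where $0<\lambda<1$.

\item \emph{Schedulers}: If its I-queue is non-empty when a task arrives, a scheduler removes one entry and sends the task to that server. Otherwise it sends the task to a uniformly random server, and we call the task \emph{blind}.

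\item \emph{Selection rule}: Entries are ordered by joining time. The position to be removed is drawn from a distribution that depends only on the length of the I-queue. Examples are FCFS, LCFS and uniform selection.

\item \emph{Servers}: Each server has an infinite buffer and serves tasks in order of arrival. Service times are independent and exponential with mean $1$. A server that becomes idle, and is not already listed, joins a uniformly random I-queue.

\item \emph{Delete requests}: Fix $h\in\{1,2,\dots,\infty\}$. A listed server withdraws its entry when a blind task raises its queue length to $h$. Queue lengths include the task in service.
\end{itemize}

JIQ-Delete ($h=1$) is the algorithm of \cite{WFC}. Its listed servers are all idle, so its selection rule does not affect delay. JIQ-Keep ($h=\infty$) is the algorithm of \cite{Mit}.

\subsection{Main Results}

We measure the expected waiting time $W$, so that the expected response time is $1+W$. Table~\ref{tab:main} compares the mean-field equilibria. There, $\hat p_0$ is defined by \eqref{eq:WFC}, and
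\begin{equation}\label{eq:w}
w=\frac{2}{1+\lambda+r+\sqrt{(1+\lambda+r)^2-4\lambda}},\qquad
\hat z=\lambda w,\qquad \hat a=\frac{\hat z}{1-\lambda+\hat z}.
\end{equation}
Thus $w$ is the root in $(0,1)$ of
\begin{equation}\label{eq:quad}
(1-w)(1-\lambda w)=rw .
\end{equation}

\begin{table}[h]
\centering
\caption{Mean-field equilibria. The first two entries for JIQ-Delete are from \cite{WFC}.}
\label{tab:main}
\begin{tabular}{lcc}
\toprule
 & JIQ-Delete & JIQ-Keep (FCFS)\\
\midrule
Fraction $\hat s_i$ of servers with at least $i\ge1$ tasks & $\hat p_0^{\,i-1}\lambda^i$ & $\hat a^{\,i-1}-(1-\lambda)\hat z^{\,i-1}$\\[4pt]
Expected waiting time $W$ & $\dfrac{\lambda\hat p_0}{1-\lambda\hat p_0}$ & $\dfrac{\lambda}{1-\lambda}\left[1-\dfrac{(1-w)^3}{rw}\right]$\\[10pt]
$W/W_0$ as a function of $\lambda$ & increasing & decreasing\\[2pt]
Range of $W/W_0$ over all $\lambda$ and $r$ & $(2/\pi,\,1)$ & $(3/4,\,2)$\\
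\bottomrule
\end{tabular}
\end{table}

Relative to $W_0$, the two algorithms move in opposite directions as the load grows. This gives the single crossing and the constants $3/4$ and $\pi$ (Corollary~\ref{cor:main}).

In the finite system, as $\lambda\to1$, the expected waiting time multiplied by $1-\lambda$ tends to $1/N+(1-1/N)/(1+\gamma_h)$ (Theorem~\ref{thm:ht}). Here $\gamma_1=r$, and $\gamma_h$ increases strictly with $h$ when $M\ge2$.

\section{Mean-Field Analysis}\label{sec:mf}

As in \cite{Mit,WFC}, this section studies the equilibria of the mean-field model, which describes one typical server and one typical I-queue for a fixed $r>0$. We do not prove that the stationary distributions of finite systems converge to these equilibria. Section~\ref{sec:ht} does not depend on this section.

\subsection{The Equilibrium Under JIQ-Keep}

Suppose that each server joins I-queues at rate $\lambda-a$, where $0<a<\lambda$. The length of a typical I-queue is then an M/M/1 queue with arrival rate $r(\lambda-a)$ and service rate $r\lambda$. It is empty with probability $a/\lambda$, so $a$ is the rate of blind tasks per server. Let $V$ be the stationary time that an entry spends in this I-queue. By Little's law, $\E V=1/(ra)$ under every selection rule.

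The typical server receives blind tasks as a Poisson process of rate $a$. Whenever it becomes idle while unlisted, it is listed for an independent copy of $V$, at the end of which it receives a task. We call $a$ an \emph{equilibrium} if this server does join I-queues at long-run rate $\lambda-a$.

\begin{remark}
Under FCFS, these equilibria are exactly the probability distributions that are fixed points of equations (1)--(6) of \cite{Mit}. At a fixed point, his (1)--(2) are the balance equations of the typical I-queue, with $a=\lambda\bar q_0=\lambda-\bar s_{1,\varnothing}$. His (3)--(6) are those of the typical server, with its position in the I-queue included in the state. The value $a=\lambda$ cannot occur, because the server's joining rate is always positive.
\end{remark}

Let $X$ be the queue length of the server, and let $\tau$ indicate that it is listed. The key is to count its entry as a task that has already been promised. Put
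\[
Z=X+\tau-1 .
\]
Idle servers are listed, so $Z\ge0$. A blind task raises $Z$ by one. When the entry is used, $X$ rises and $\tau$ falls, so $Z$ is unchanged. If $Z>0$, the server is busy and a service completion lowers $Z$ by one. If $Z=0$, a service completion makes the server join an I-queue, and $Z$ stays at zero. Hence \emph{$Z$ is an M/M/1 queue with arrival rate $a$, and it is empty whenever the server joins an I-queue.}

Let $Z_0(t)$ be such a queue started empty, independent of $V$. By monotone coupling, $\beta(t)=\Pr\{Z_0(t)>0\}$ increases from $0$ to $a$. Let $A$ be an independent variable distributed as the stationary age of an entry, that is, $\Pr\{A\le t\}=\E\min(V,t)/\E V$. Define
\[
\sigma=\sigma(a)=\E\beta(A)\in(0,a).
\]

\begin{lemma}\label{lem:eq}
Under any selection rule, $a$ is an equilibrium if and only if
\begin{equation}\label{eq:E}
(\lambda-a)(1-\sigma)=ra(1-\lambda).
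\end{equation}
At least one equilibrium exists. In any equilibrium, the queue length of a listed server is distributed as $Z_0(A)$, and the expected waiting time $W_K$ satisfies
\begin{equation}\label{eq:WK}
\lambda W_K=\frac{a}{1-a}+1-\lambda-\frac{\lambda-a}{ra}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
The server regenerates each time it joins an I-queue. A cycle consists of $V$ followed by $Z_0(V)+1$ busy periods of the M/M/1 queue, so it has finite mean. Let $\nu$ be the joining rate. By the renewal-reward theorem, the server is listed with probability $\nu/(ra)$, and given that it is listed, $X=Z$ has the law of $Z_0(A)$.

The event $Z=0$ occurs when the server is idle, or is unlisted with one task. The latter has probability $\nu$. Therefore
\[
1-a=\frac{\nu(1-\sigma)}{ra}+\nu ,
\]
and $\nu=\lambda-a$ is equivalent to \eqref{eq:E}. In equilibrium, tasks arrive at total rate $\lambda$, so Little's law gives $\lambda W_K=\E X-\lambda=\E Z+1-\E\tau-\lambda$. This is \eqref{eq:WK}.

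For fixed $t$, both $\beta(t)$ and the age density $ra\Pr\{V>t\}$ are continuous in $a$. By Scheff\'e's lemma, so is $\sigma$. The left side of \eqref{eq:E} exceeds the right side near $a=0$ and falls below it near $a=\lambda$, so a solution exists.
\end{IEEEproof}

We use the following standard fact twice. If $T$ is an independent exponential time of rate $\theta$, then
\begin{equation}\label{eq:geo}
\Pr\{Z_0(T)=k\}=(1-z)z^k,\qquad\text{where } z\in(0,a) \text{ solves } (1-z)(a-z)=\theta z .
\end{equation}
Indeed, these probabilities $u_k$ satisfy $(1+a+\theta)u_k=au_{k-1}+u_{k+1}$ for $k\ge1$, and the other characteristic root exceeds $1$.

\begin{theorem}\label{thm:fcfs}
With FCFS I-queues, JIQ-Keep has exactly one equilibrium, namely $\hat a$ in \eqref{eq:w}. Its tail distribution and expected waiting time are
\begin{equation}\label{eq:WF}
\hat s_i=\hat a^{\,i-1}-(1-\lambda)\hat z^{\,i-1}\quad(i\ge1),\qquad
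W_F=\frac{\lambda}{1-\lambda}\left[1-\frac{(1-w)^3}{rw}\right].
\end{equation}
As $\lambda$ goes from $0$ to $1$, the ratio $W_F/W_0$ decreases strictly from $2-1/(1+r)$ to $1-w_1(1-w_1)$, where $w_1\in(0,1)$ solves $(1-w_1)^2=rw_1$.
\end{theorem}

\begin{IEEEproof}
Under FCFS, $V$ is exponential with rate $ra$, and so is $A$. By \eqref{eq:geo}, $\sigma$ equals the root $z\in(0,a)$ of
\begin{equation}\label{eq:z}
(1-z)(a-z)=raz .
\end{equation}
Dividing \eqref{eq:E} by \eqref{eq:z} gives $(\lambda-a)z=(1-\lambda)(a-z)$, that is, $z=a(1-\lambda+z)$. Adding \eqref{eq:E} and \eqref{eq:z} then gives
\[
(1-z)(\lambda-z)=ra(1-\lambda+z)=rz .
\]
The only root in $(0,\lambda)$ is $\hat z$, so $a=\hat a$. Since an equilibrium exists, it is this one.

For $i\ge1$, the event $X\ge i$ is the event $Z\ge i-1$ with $\{Z=i-1,\ \tau=1\}$ removed. By Lemma~\ref{lem:eq}, \eqref{eq:geo} and \eqref{eq:E}, the removed event has probability $(1-\lambda)\hat z^{\,i-1}$. This gives $\hat s_i$. Summing over $i\ge2$ yields
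\[
\lambda W_F=\frac{\hat z}{1-\lambda}-\frac{(1-\lambda)\hat z}{1-\hat z}
=\frac{\lambda^2}{1-\lambda}\left[1-\frac{(1-w)^2}{1-\lambda w}\right],
\]
and \eqref{eq:quad} turns this into \eqref{eq:WF}.

Finally, \eqref{eq:quad} reads $\lambda=1/w-r/(1-w)$. Hence $w$ decreases strictly from $1/(1+r)$ to $w_1$ as $\lambda$ increases. The bracket in \eqref{eq:WF} increases strictly with $w$, and substituting the two endpoints gives the limits.
\end{IEEEproof}

The next theorem covers all other selection rules, including the uniform selection used in \cite{WFC}.

\begin{theorem}\label{thm:rules}
Under any selection rule, every equilibrium of JIQ-Keep satisfies
\[
\tfrac34W_0<W_K\le W_F<2W_0 .
\]
\end{theorem}

\begin{IEEEproof}
The upper bound compares the ages of the entries with their ages under FCFS. The lower bound uses only the fact that an entry must wait for at least one task. See Appendix~\ref{app:rules}.
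\end{IEEEproof}

\subsection{The Equilibrium Under JIQ-Delete}

By \cite[Theorem~2 and Corollary~1]{WFC}, the equilibrium waiting time of JIQ-Delete is $W_D=\lambda\hat p_0/(1-\lambda\hat p_0)$, where $\hat p_0$ is the unique solution in $(0,1)$ of
\begin{equation}\label{eq:WFC}
p_0\sum_{i=0}^{\infty}\ \prod_{j=1}^{i}\frac{r(1-\lambda p_0)}{r+jp_0}=1 .
\end{equation}

\begin{theorem}\label{thm:del}
The ratio $W_D/W_0$ is continuous and strictly increasing in $\lambda$, lies in $(2/\pi,1)$, and tends to $1$ as $\lambda\to1$. Its limit as $\lambda\to0$ is at most $(2/\pi)(1+1/r)$.
\end{theorem}

\begin{IEEEproof}
We first rewrite \eqref{eq:WFC} so that the load enters convexly. Put $c=r/\hat p_0$, $v=c(1-\lambda\hat p_0)$ and $\psi(t)=t-1+e^{-t}$. The Beta integral gives
\[
\prod_{j=1}^{i}\frac{v}{c+j}=\frac{v^i}{i!}\,c\int_0^\infty(1-e^{-t})^ie^{-ct}\,dt .
\]
Summing over $i$ turns \eqref{eq:WFC} into $r\int_0^\infty e^{-(c-v)t-v\psi(t)}dt=1$. Now $c-v=\lambda r$ and $v=\lambda r/W_D$. Hence $\kappa=W_D/W_0$ solves $\Phi(\lambda,\kappa)=1$, where
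\begin{equation}\label{eq:Phi}
\Phi(\lambda,\kappa)=r\int_0^\infty\exp\left(-\lambda rt-(1-\lambda)\frac{r(1+r)}{\kappa}\,\psi(t)\right)dt .
\end{equation}
The function $\Phi$ is continuous on $[0,1]\times(0,\infty)$, strictly convex in $\lambda$, and strictly increasing in $\kappa$ when $\lambda<1$. In particular, the solution $\kappa$ is continuous in $\lambda$. Since $r\int_0^\infty e^{-rt}\psi(t)\,dt=1/(r(1+r))$, we also have
\[
\Phi(1,\kappa)=1,\qquad \partial_\lambda\Phi(1,\kappa)=1/\kappa-1 .
\]

Suppose that $\Phi(\lambda,\kappa)=1$ with $\lambda<1$. Strict convexity forces $\partial_\lambda\Phi(1,\kappa)>0$, so $\kappa<1$. It also forces $\Phi(\lambda',\kappa)<1$ for $\lambda<\lambda'<1$, so the solution at $\lambda'$ exceeds $\kappa$. For each fixed $\kappa'<1$, we have $\Phi(\lambda,\kappa')<1$ for $\lambda$ just below $1$. Thus the solution tends to $1$.

Next, write $\Phi(0,\kappa)=rJ(r(1+r)/\kappa)$, where
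\[
J(q)=\int_0^\infty e^{-q\psi(t)}dt=\E\,\psi^{-1}(\xi/q)
\]
and $\xi$ is exponential with mean $1$. From $e^{-t}\ge(2-t)/(2+t)$ we get $\psi(t)\ge t^2/(2+t)$, and so $\psi^{-1}(y)\le y/2+\sqrt{2y+y^2/4}$. By the Cauchy--Schwarz inequality,
\begin{align*}
J(q)&\le\frac1{2q}+\left(\E\sqrt\xi\cdot\E\left[\sqrt\xi\left(\frac2q+\frac{\xi}{4q^2}\right)\right]\right)^{1/2}\\
&=\frac1{2q}+\sqrt{\frac{\pi}{2q}+\frac{3\pi}{32q^2}}
<\frac{\pi}{4q}+\sqrt{\frac{\pi}{2q}+\frac{\pi^2}{16q^2}} .
\end{align*}
At $q=\pi r(1+r)/2$, the last expression equals $1/r$. Hence $\Phi(0,2/\pi)<1$. By convexity, $\Phi(\lambda,2/\pi)<1$ for all $\lambda<1$, which proves $\kappa>2/\pi$.

Finally, the limit $\kappa_0$ of $\kappa$ as $\lambda\to0$ satisfies $\Phi(0,\kappa_0)=1$. Since $\psi(t)\le t^2/2$, we have $J(q)\ge\sqrt{\pi/(2q)}$, and therefore $\kappa_0\le(2/\pi)(1+1/r)$.
\end{IEEEproof}

\subsection{The Effect of Delete Requests}

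\begin{corollary}\label{cor:main}
The mean-field equilibria compare as follows.
\begin{enumerate}
\item For all $\lambda$ and $r$, every selection rule and every equilibrium of JIQ-Keep, $3/4<W_K/W_D<\pi$. Under FCFS, the ratio tends to $3/4$ when $r=1/2$ and $\lambda\to1$. It tends to $\pi$ when $\lambda\to0$ and then $r\to\infty$.
\item For each $r$, the ratio $W_F/W_D$ decreases strictly in $\lambda$ and equals $1$ at exactly one load $\lambda^*(r)\in(0,1)$. For $\lambda>\lambda^*(r)$, we have $W_K<W_D$ under every selection rule.
\item As $r\to\infty$, $r\,(1-\lambda^*(r))\to1/2$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Part 1 follows from Theorems~\ref{thm:fcfs}--\ref{thm:del}, since $w_1=1/2$ when $r=1/2$. By the same theorems, $W_F/W_D$ is continuous and strictly decreasing, with a limit above $1$ at $\lambda=0$ and below $1$ at $\lambda=1$. Together with $W_K\le W_F$, this gives Part 2.

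For Part 3, fix $\delta>0$, put $1-\lambda=\delta/r$, and let $r\to\infty$. Then $w=1/r+O(r^{-2})$. By \eqref{eq:quad} and \eqref{eq:WF},
\[
\frac{W_F}{W_0}=\bigl[1-\lambda w(1-w)\bigr]\left[1+\frac{(1-\lambda)(1-w)}{1-\lambda w}\right]=1+\frac{\delta-1}{r}+O(r^{-2}).
\]
For $\kappa=W_D/W_0$, the equation $\Phi(\lambda,\kappa)=1$ reads $\E e^{(1-\lambda)\Delta}=1$, where $\Delta=\xi-r(1+r)\psi(\xi/r)/\kappa$. We have $\E\Delta=1-1/\kappa$, $\Delta\le\xi$ and $|\Delta|=O(1+\xi^2)$. Taylor expansion therefore gives
\[
1/\kappa-1=\frac{\delta}{2r}\,\E\Delta^2+O(r^{-2}).
\]
It follows that $\kappa\to1$ and $\E\Delta^2\to\E(\xi-\xi^2/2)^2=2$. Thus $\kappa=1-\delta/r+o(1/r)$. For $\delta\ne1/2$ and large $r$, the difference $W_F-W_D$ has the sign of $2\delta-1$, and Part 2 completes the proof.
\end{IEEEproof}

\section{Heavy-Traffic Analysis of Finite Systems}\label{sec:ht}

We now return to the system with $N$ servers, $M$ schedulers and threshold $h$. Put $b=1-1/M$. Consider a random walk that moves up at rate $b$ and down at rate $1$. Let $\phi_h(k)$ be the probability that, started at $k$, it avoids $\{0,h\}$ until an independent exponential time of rate $r$. Define
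\[
\gamma_h=r+b\,\phi_h(1).
\]
The walk describes the queue of a server at load $1$ while it holds the only entry in the system.

\begin{theorem}\label{thm:ht}
For every $\lambda<1$, the system has a unique stationary distribution. Let $W_h^{(N)}$ be its expected waiting time, and fix $0<r_1\le r_2<\infty$. As $\lambda\to1$,
\begin{equation}\label{eq:ht}
(1-\lambda)\,W_h^{(N)}\longrightarrow\frac1N+\frac{1-1/N}{1+\gamma_h},
\end{equation}
uniformly over all $N\ge2$ and $M\ge1$ with $r_1\le N/M\le r_2$, all thresholds $h$, and all selection rules.
\end{theorem}

\begin{IEEEproof}
We weight the stationary distribution by the average queue length, and show that under this weight two given servers are rarely both short of work. The claim then reduces to the random walk above. See Appendix~\ref{app:ht}.
\end{IEEEproof}

\begin{corollary}\label{cor:finite}
Let $N,M\ge2$.
\begin{enumerate}
\item The limit in \eqref{eq:ht} decreases strictly in $h$.
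\item There is a load $\lambda_0<1$, depending only on $r_1$ and $r_2$, such that $W_1^{(N)}>W_h^{(N)}$ whenever $\lambda_0<\lambda<1$, $r_1\le N/M\le r_2$ and $2\le h\le\infty$, under every selection rule.
\item The limit of $W_1^{(N)}/W_\infty^{(N)}$ as $\lambda\to1$ lies in $(1,4/3)$. It tends to $4/3$ when $M=2N\to\infty$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Since $b\ge1/2$, raising $h$ strictly increases $\phi_h(1)$. This gives Part 1. We have $\phi_1(1)=0$ and $\phi_2(1)=r/(1+b+r)$, so $\gamma_h-\gamma_1\ge r/(4+2r)$ for $h\ge2$. The gap between the limits is thus bounded below, and the uniformity in Theorem~\ref{thm:ht} gives Part 2.

For $h=\infty$, we have $\phi_\infty(k)=1-\zeta^k$, where $\zeta\in(0,1)$ solves $(1-\zeta)(1-b\zeta)=r\zeta$. Hence $1+\gamma_\infty=1/\zeta$ and
\[
\frac{1+\gamma_1}{1+\gamma_\infty}=(1+r)\zeta=1-b\,\zeta(1-\zeta)\in(3/4,1).
\]
When $M=2N\to\infty$, we have $b\to1$ and $\zeta\to1/2$. Part 3 now follows from \eqref{eq:ht}.
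\end{IEEEproof}

\section{Numerical Results}\label{sec:num}

Table~\ref{tab:num} evaluates the formulas at $r=10$, the main setting of the experiments in \cite{Mit,WFC}. At these loads, the closed form \eqref{eq:WF} reproduces every digit of the numerical solution reported in \cite[Table~I]{Mit}. The simulation row is taken from that table.

\begin{table}[h]
\centering
\caption{Expected task response time $1+W$ when $r=10$.}
\label{tab:num}
\begin{tabular}{lccccc}
\toprule
$\lambda$ & $0.50$ & $0.90$ & $0.95$ & $0.96$ & $0.98$\\
\midrule
JIQ-Keep (FCFS), formula \eqref{eq:WF} & $1.12894$ & $1.83659$ & $2.68035$ & $3.10086$ & $5.20069$\\
JIQ-Keep (FCFS), simulation in \cite{Mit}, $N=10^4$ & $1.12886$ & $1.83712$ & $2.68138$ & $3.10314$ & $5.20555$\\
JIQ-Delete, equation \eqref{eq:WFC} & $1.071$ & $1.765$ & $2.667$ & $3.120$ & $5.389$\\
\bottomrule
\end{tabular}
\end{table}

The crossing $\lambda^*(10)$ lies between $0.95$ and $0.96$, close to the value $1-1/(2r)$ suggested by Corollary~\ref{cor:main}. The experiments in \cite{WFC} concentrate on loads around this point, which is consistent with the small effect reported there. At $\lambda=0.5$, by contrast, delete requests cut the waiting time by about $45\%$.

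\section{Conclusions}\label{sec:con}

In the mean-field model with exponential servers, delete requests can divide the expected waiting time by up to $\pi$ or multiply it by up to $4/3$. With FCFS I-queues, one threshold load separates the gain from the loss, and the system without delete requests has an elementary solution. In finite systems with at least two servers and two schedulers, immediate deletion is the worst threshold policy at high load, so omitting the requests lowers the delay. Convergence of finite JIQ-Keep systems to the equilibrium of Theorem~\ref{thm:fcfs} at a fixed load remains to be proved.

\appendix

\subsection{Proof of Theorem~\ref{thm:rules}}\label{app:rules}

\emph{Upper bound.} Fix $a$, and run the I-queue under two selection rules with the same joining and removal times. The lengths agree, and FCFS retains the youngest entries. By Little's law, the expected number of entries of age at most $t$ is $r(\lambda-a)\E\min(V,t)$. Hence $A$ is stochastically smallest under FCFS. Since $\beta$ is increasing, $\sigma(a)\ge z(a)$, where $z(a)$ is the root of \eqref{eq:z}.

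Writing \eqref{eq:z} as $(1-z)(1-z/a)=rz$ shows that $z(a)$ increases with $a$. Thus $(\lambda-a)(1-z(a))/(ra)$ decreases strictly in $a$. It equals $1-\lambda$ at $\hat a$, and by \eqref{eq:E} it is at least $1-\lambda$ at an equilibrium $a$ of any rule. Therefore $a\le\hat a$. The right side of \eqref{eq:WK} increases with $a$, so $W_K\le W_F$. Theorem~\ref{thm:fcfs} gives $W_F<2W_0$.

\emph{Lower bound.} Let $a$ be an equilibrium, and put $x=1-\sigma/a\in(0,1)$. We will show that $W_K/W_0>1-x(1-x)$, which is at least $3/4$.

Since $\frac{d}{dt}\E Z_0(t)=a-\beta(t)\ge0$, we have
\[
\E Z_0(V)=(a-\sigma)\E V=x/r .
\]
An entry stays at least until the next task reaches its scheduler, so $V$ stochastically dominates an exponential time of rate $r$. Let $z$ be given by \eqref{eq:geo} with $\theta=r$. Then $x/r\ge z/(1-z)$. This implies both $x\ge a-z$ and $x/(r+x)\ge z$. Adding them gives $a-x\le x/(r+x)$, that is,
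\begin{equation}\label{eq:constraint}
r(a-x)\le x(1-a+x).
\end{equation}

Put $H=1+r-\sigma$ and $G=1+ra-\sigma$. Equations \eqref{eq:E} and \eqref{eq:WK} give
\[
\lambda=\frac{aH}{G},\qquad 1-\lambda=\frac{(1-a)(1-\sigma)}{G},\qquad
\lambda W_K=\frac{a}{1-a}-\frac{\sigma(1-a)}{G}.
\]
Using the identity $aG-\sigma(1-a)^2=a^2H+(1-a)(a-\sigma)$, we obtain
\[
\frac{W_K}{W_0}=R\left[1+\frac{(1-a)x}{aH}\right],\qquad\text{where } R=\frac{(1+r)(1-\sigma)}{H}=1-\frac{r\sigma}{H}.
\]
Substituting $\sigma=a(1-x)$ and applying \eqref{eq:constraint},
\begin{align*}
H\left[\frac{W_K}{W_0}-1+x(1-x)\right]
&=\frac{R(1-a)x}{a}-(1-x)\bigl[r(a-x)-x(1-\sigma)\bigr]\\
&\ge x(1-a)\left[\frac Ra-x(1-x)\right].
\end{align*}
The last expression is positive, because $R\ge1-\sigma\ge x$. This proves the theorem.

\subsection{Proof of Theorem~\ref{thm:ht}}\label{app:ht}

The state consists of the queue lengths $X_i$ and the ordered I-queues. Let $\G$ be the generator. For server $i$, define the following quantities:
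\begin{itemize}
\item $I_i$ indicates that it is idle, and $\tau_i$ that it is listed;
\item $B_i$ indicates that it is unlisted and has exactly one task;
\item $c_i\in[0,\tau_i]$ is the probability that its entry would be selected if a task arrived now at its scheduler.
\end{itemize}
A bar denotes the average over servers. The number of non-empty I-queues is $K=\sum_ic_i$, so tasks reach server $i$ at rate
\[
\alpha_i=\lambda(1-K/M)+\lambda rc_i=\lambda+\lambda r(c_i-\bar c)\le1+r .
\]

\emph{Step 1: Stability and first bounds.}
Let $Z_i=X_i+\tau_i-1\ge0$. As in Section~\ref{sec:mf}, $Z_i$ falls by one at rate $1$ when positive. It rises by one only at blind arrivals that cause no deletion, hence at rate at most $\lambda$. With $\eta=\lambda^{-1/2}$,
\[
\G\eta^{Z_i}\le-(1-\sqrt\lambda)^2\eta^{Z_i}+1 .
\]
One fixed state can be reached from every state: arrivals empty all I-queues, and then servers $1,\dots,N$ finish in turn and join the first I-queue. By the Foster--Lyapunov theorem, there is a unique stationary distribution, and $\E\eta^{Z_i}<\infty$. By uniqueness, it is invariant under permutations of the servers. The transition rates are bounded, so $\E\G f=0$ for every polynomially bounded $f$.

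From now on, $\eps=1-\lambda\le1/4$. Constants $C$ depend only on $r_1$, $r_2$ and any displayed subscripts. Terms $o(1)$ vanish as $\eps\to0$ with the uniformity stated in the theorem.

Taking $f=\bar X$ gives $\E I_1=\eps$, and taking $f=I_1$ gives $\Pr\{X_1=1\}\le C\eps$. Thus $\Pr\{Z_1=0\}\le C\eps$. Flow balance gives $\Pr\{Z_1=k+1\}\le\lambda\Pr\{Z_1=k\}$, so
\begin{equation}\label{eq:point}
\Pr\{X_1=k\}\le C\eps\lambda^k,\qquad \E\bar X^2\le\E X_1^2\le C\eps^{-2}.
\end{equation}
Taking $f=\tau_1$ gives $\lambda r\,\E c_1\le\E B_1\le C\eps$.

Let $Y_m$ be the length of the $m$th I-queue. Put $U_k=N^{-1}\sum_m\binom{Y_m}{k}$ and $u=N^{-1}\sum_m(Y_m-1)^+=\bar\tau-\bar c$. Each I-queue gains an entry at rate $r\bar B$ and, when non-empty, loses one at rate at least $\lambda r$. Hence
\begin{align}
\G U_2&\le r\,(\bar B\bar\tau-\lambda u)=r\bigl[\bar B\bar c-(\lambda-\bar B)u\bigr],\label{eq:U2}\\
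\G U_3&\le r\bigl[\bar BU_2-\lambda(U_2-u)\bigr].\nonumber
\end{align}
Since $\bar\tau\le1$, the first inequality gives $\E u\le C\eps$. Using this in the second, we obtain
\begin{equation}\label{eq:first}
\E\tau_1\le C\eps,\qquad \E\bigl[(\lambda-\bar B)U_2\bigr]\le C\eps .
\end{equation}
A server joins an I-queue only with an empty queue. Therefore, for $0<k\le\infty$,
\begin{equation}\label{eq:stale}
\G\bigl(\tau_1\min(X_1,k)\bigr)\le\tau_1-\lambda rc_1\min(X_1,k).
\end{equation}
With $k=\infty$, this gives $\E[c_1X_1]\le C\eps$.

\emph{Step 2: Weighted balance.}
Write $\wt{f}=\E[\bar Xf]$. By symmetry, the test functions $\bar X^2$ and $X_1^2$ give, respectively,
\begin{equation}\label{eq:mean}
\eps\,\E X_1=\frac\lambda N+\wt{I_1},\qquad
\eps\,\E X_1+\lambda r\wt{c_1}=\lambda+\lambda r\,\E[c_1X_1].
\end{equation}
Subtracting,
\begin{equation}\label{eq:sum}
\wt{I_1}+\lambda r\wt{c_1}=1-1/N+O(\eps).
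\end{equation}
In particular, $\wt{I_1}\le C$ and $\wt{c_1}\le C$. The remaining steps find a second linear relation between these two quantities.

We use the product rule $\G(\bar Xf)=\bar X\G f+f\G\bar X+\Gamma(f)$. Here $\Gamma(f)$ is the sum, over all transitions, of the rate times the product of the increments of $\bar X$ and $f$. Suppose that $f$ is a bounded function of $(X_1,\tau_1,X_2)$. It changes only in transitions at servers $1$ and $2$, whose total rate is at most $C$. Hence $|\Gamma(f)|\le\G|f|+C|f|$. Since $|\G\bar X|\le1$, taking expectations gives
\begin{equation}\label{eq:bal}
|\wt{\G f}|\le C\,\E|f| .
\end{equation}
With $f=I_1$, this yields $\wt{B_1}\le\wt{\one\{X_1=1\}}\le C$.

\emph{Step 3: Entries that share an I-queue.}
The function $U_2$ increases only at service completions and decreases only at task arrivals, so $\Gamma(U_2)\le0$. Also, $\G\bar X=\lambda-(1-\bar I)\le\lambda-\bar B$. The product rule, \eqref{eq:U2} and \eqref{eq:first} therefore give
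\[
\wt{(\lambda-\bar B)u}\le\wt{\bar B\bar c}+C\eps .
\]
Since $\lambda\ge3/4$ and $u\le1$, we have $(\lambda-\bar B)u\ge u/4-\bar B\,\one\{\bar B>1/2\}$. If $\bar B>1/2$, then $N\bar B\ge2$. Hence $\bar B\,\one\{\bar B>1/2\}\le4\bar B(\bar B-1/N)$. Using symmetry and $B_ic_i=0$, we conclude that
\begin{equation}\label{eq:share}
\wt{\tau_1-c_1}=\wt{u}\le16\wt{B_1(B_2+c_2)}+C\eps .
\end{equation}
In particular, $\wt{\tau_1}\le C$. Applying \eqref{eq:bal} to \eqref{eq:stale} now gives, for finite $k$,
\begin{equation}\label{eq:tight}
\wt{c_1\min(X_1,k)}\le C(1+k\eps).
\end{equation}

\emph{Step 4: Two short queues.}
We claim that
\begin{equation}\label{eq:corner}
\wt{\one\{X_1\le k,\ X_2\le k\}}=o(1)\quad\text{for each fixed }k.
\end{equation}
Put $S=X_1+X_2$ and $D=X_1-X_2$. For $0<\theta\le1$, consider
\[
F=\left(\theta D^2-\frac1\theta\right)e^{-\theta S},
\]
regarded as a function on $\mathbb R^2$. Let $\nabla_i^+F$ and $\nabla_i^-F$ be its forward and backward differences in $X_i$. Then
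\begin{equation}\label{eq:GF}
\G F=\sum_{i=1}^2\bigl(\nabla_i^+F-\nabla_i^-F\bigr)
+\sum_{i=1}^2\Bigl[\bigl(\lambda r(c_i-\bar c)-\eps\bigr)\nabla_i^+F+I_i\nabla_i^-F\Bigr].
\end{equation}
The first sum equals
\[
4e^{-\theta S}\bigl[\theta\cosh\theta+(\cosh\theta-1)(\theta D^2-1/\theta)\bigr],
\]
which is nonnegative because $\cosh\theta-1\le\theta^2$. The two partial derivatives of $F$ are $(1\pm2\theta D-\theta^2D^2)e^{-\theta S}$. Since $|D|\le S$ on the state space,
\[
\bigl|\nabla_i^\pm F-e^{-\theta S}\bigr|\le C\omega_\theta,\qquad\text{where }\omega_\theta=\theta(1+S)e^{-\theta S/2}.
\]
In particular, $|\nabla_i^+F|\le Ce^{-\theta X_1/4}$. By \eqref{eq:point} and the Cauchy--Schwarz inequality, $\E|F|\le C_\theta\eps$ and $\eps\wt{|\nabla_i^+F|}\le C_\theta\sqrt\eps$. Inserting \eqref{eq:GF} into \eqref{eq:bal}, and using the symmetry between servers $1$ and $2$, we get
\[
\wt{I_1e^{-\theta X_2}}+\lambda r\wt{(c_1-\bar c)e^{-\theta S}}
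\le C\wt{(I_1+c_1+\bar c)\,\omega_\theta}+C_\theta\sqrt\eps .
\]

To bound the second term from below, write $c_1-\bar c=N^{-1}\sum_j(c_1-c_j)$. The terms $j=1,2$ contribute zero. For $j\ge3$, exchanging servers $1$ and $j$ gives
\[
\wt{(c_1-c_j)e^{-\theta S}}=\wt{c_1e^{-\theta X_2}\bigl(e^{-\theta X_1}-e^{-\theta X_j}\bigr)}
\ge-\theta\wt{c_1\min(X_1,1/\theta)}\ge-C(\theta+\eps),
\]
by \eqref{eq:tight}. Therefore
\[
\wt{I_1e^{-X_2}}\le C\theta+C\wt{(I_1+c_1+\bar c)\,\omega_\theta}+C_\theta\sqrt\eps .
\]
Average this inequality over $\theta=2^{-1},\dots,2^{-n}$. The sum $\sum_{j\ge1}\omega_{2^{-j}}$ is bounded uniformly in $S$, and $\wt{I_1+c_1+\bar c}\le C$. Hence $\wt{I_1e^{-X_2}}\le C/n+C_n\sqrt\eps$ for every $n$, so $\wt{I_1e^{-X_2}}=o(1)$.

Now let $f_j=\one\{X_1\le j\}e^{-X_2}$, so that $\wt{f_0}=o(1)$. Service completions at server $1$ give $\G f_j\ge f_{j+1}-Cf_j$. By \eqref{eq:bal} and \eqref{eq:point}, $\wt{f_{j+1}}\le C\wt{f_j}+C_j\eps$. Induction on $j$ proves \eqref{eq:corner}.

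Since $B_i+c_i\le1$, for each $k\ge1$ we have
\[
\wt{(B_1+c_1)(B_2+c_2)}\le\wt{\one\{X_1\le k,\ X_2\le k\}}+2\wt{c_1\one\{X_1>k\}}\le o(1)+C/k ,
\]
by \eqref{eq:corner} and \eqref{eq:tight}. As $k$ is arbitrary, the left side is $o(1)$. With \eqref{eq:share}, this gives
\begin{equation}\label{eq:small}
\wt{c_1c_2}=o(1),\qquad\wt{\tau_1-c_1}=o(1).
\end{equation}

\emph{Step 5: One listed server.}
Write $\phi=\phi_h$. It takes values in $[0,1]$, vanishes at $0$ and (if $h<\infty$) at $h$, and satisfies
\begin{equation}\label{eq:phi}
b\,[\phi(k+1)-\phi(k)]+[\phi(k-1)-\phi(k)]-r\phi(k)=-r,\qquad0<k<h .
\end{equation}
Take $f=\tau_1\phi(X_1)$. The boundary values of $\phi$ ensure that joining and deletion add no terms to $\G f$. Thus $\G f=0$ when $\tau_1=0$. When $\tau_1=1$,
\[
\G f=\lambda\Bigl(1-\frac KM\Bigr)[\phi(X_1+1)-\phi(X_1)]+(1-I_1)[\phi(X_1-1)-\phi(X_1)]-\lambda rc_1\phi(X_1).
\]
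Replace $\lambda(1-K/M)$ by $b$ and $\lambda c_1$ by $1$. By \eqref{eq:phi}, the expression becomes $-r$ if $X_1>0$ and $b\phi(1)$ if $X_1=0$. It follows that, in every state,
\[
\bigl|\G f+r\tau_1-\gamma_hI_1\bigr|\le C\left[\eps\tau_1+(\tau_1-c_1)+\tau_1\frac{K-1}{M}\right].
\]
Moreover,
\[
\tau_1\frac{K-1}{M}\le(\tau_1-c_1)+\frac1M\sum_{j\ne1}c_1c_j .
\]
By \eqref{eq:small}, the weighted expectation of the error is $o(1)$. By \eqref{eq:bal} and \eqref{eq:first}, $\wt{\G f}=O(\eps)$. Hence
\[
r\wt{c_1}=r\wt{\tau_1}+o(1)=\gamma_h\wt{I_1}+o(1).
\]
Together with \eqref{eq:sum}, this gives $\wt{I_1}=(1-1/N)/(1+\gamma_h)+o(1)$. Little's law gives $W_h^{(N)}=\E X_1/\lambda-1$, and the first identity in \eqref{eq:mean} now yields \eqref{eq:ht}.

\end{document}
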